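# EPISTEMIC UNCERTAINTY AS A CLOCK FOR DELAYED GENERALIZATION: GROKKING AT TWICE THE PEAK TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks that grok fit their training data long before they generalize. In Bayesian transformers, epistemic uncertainty (EU) has been observed to rise, peak and collapse along the way. Does this uncertainty cause the transition, and can it forecast it? We answer both questions for networks with trained features and a Gaussian variational last layer, without weight decay, in the limit of low noise and small labels. For every smooth architecture whose features are homogeneous of degree $L$ in some block of weights, posterior variance consumes the squared norm of that block at a constant rate. This sets a deadline $t_\star$. The uncertainty of each example given the preceding ones peaks, on geometric average, by $t_\star/(L+1)$, before the labels have influenced the features. For gated networks we follow training through the transition. From $k\,\mathrm{polylog}(d)$ examples of a $k$-sparse rule, the network memorizes, stays on a plateau, and then recovers the rule exactly in finite time. That time is asymptotically $L+1$ times the time at which held-out EU peaks, so a two-layer network groks at twice its peak time. If uncertainty is computed post hoc, the same network never groks. The result applies to a circuit-dictionary model of in-context modular arithmetic.

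## 1 INTRODUCTION

Generalization can arrive long after the training loss has vanished (Power et al., 2022), including when a transformer must infer a modular-arithmetic task from its context (He et al., 2024). Anonymous (2026) measured EU on that benchmark and found that its held-out value peaks ahead of the late gain in accuracy. That study leaves three matters open: whether uncertainty drives the transition, whether it gives a prospective stopping rule, and how a theory of it could include representation learning. Its linear model cannot settle them. With fixed features and a small initial covariance, the mutual information between prediction and weights only increases. The peak derived there belongs to the entropy of a success event, which cannot be evaluated without the label.

We keep the variational flow of that model and let the features train. The usual label-free EU then becomes non-monotone, for a simple reason. Entropy inflates the posterior linearly in time in the directions that the data leave free. Meanwhile, the variance on the training examples shrinks the features. Held-out variance is the product of these two effects, and the labels begin to shape the features only once the features degenerate.

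**Contributions.** **(1) We locate the uncertainty peak for general architectures.** It precedes any label-dependent feature learning and occurs within a sharp fraction $1/(L+1)$ of an explicit deadline (Theorem 3.1). **(2) We prove that uncertainty drives and forecasts grokking.** In gated networks, held-out variance follows $t(t_\star-t)^L$, and exact generalization arrives at about $t_\star$ (Theorem 4.1). **(3) We give a stopping rule without false alarms.** For generic designs and arbitrary targets in the gated model, held-out variance returns to zero in finite time only if the rule has been recovered (Theorem 4.2).

**Related Work.** Delayed generalization has been analyzed in linear models (Levi et al., 2024; Xu et al., 2026), under weight decay (Lyu et al., 2024; Boursier et al., 2025; Kim, 2026), and for a weak planted feature (Gning & Dohmatob, 2026). Khanh et al. (2026) forecast the delay with a calibrated law for AdamW, and Rubin et al. (2024) study a Bayesian transition at equilibrium. To our knowledge, no earlier theorem relates the time course of label-free EU to the time of grokking.

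Several ingredients have precedents. Gradient noise moves weights along interpolation manifolds and promotes sparsity (Pesme et al., 2021; Li et al., 2022). Log-determinant terms prune features in sparse Bayesian learning (Tipping, 2001). Variational linear models retain variance in the null space of the data (Wenger et al., 2025). Our conservation law modifies that of Du et al. (2018), and our dual certificate is a saturating version of the one in Woodworth et al. (2020).

## 2 Variational Readouts and Posterior-Predictive Uncertainty

### 2.1 Model and Training Dynamics

On a prompt $c$, the network outputs $\phi_\theta(c)^\top v$, where $\phi_\theta(c)\in\mathbb R^d$ is smooth in $\theta$. Each real output counts as one example. There are $n<d$ training examples, with feature matrix $\Phi\in\mathbb R^{n\times d}$, Gram matrix $K=\Phi\Phi^\top$ and labels $\mathbf y$.

Only the readout is Bayesian, as in Harrison et al. (2024), with $v\sim\mathcal N(\mu,\Sigma)$. For a flat prior and a Gaussian likelihood of variance $\varepsilon$, the variational objective is

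$$F=\frac{\|\Phi\mu-\mathbf y\|^2+\operatorname{tr}\Phi\Sigma\Phi^\top}{2\varepsilon}-\frac12\log\det\Sigma .$$

The features follow gradient flow, and the posterior follows the Bures–Wasserstein flow (Lambert et al., 2022). With $A=\Phi^\top\Phi/\varepsilon$,

$$\dot\theta=-\nabla_\theta F,\qquad \dot\mu=-\Phi^\top(\Phi\mu-\mathbf y)/\varepsilon,\qquad \dot\Sigma=2I-A\Sigma-\Sigma A. \tag{1}$$

Training starts at $(\theta_0,0,0)$, with $K(\theta_0)$ invertible.

We assume that $\theta=(u,\vartheta)$ and $\phi_{(\lambda u,\vartheta)}=\lambda^L\phi_{(u,\vartheta)}$ for all $\lambda>0$ and some integer $L\ge1$. This covers deep bias-free networks with power activations. It also covers a smooth transformer whose final normalization has gain $u$ and no bias, with $L=1$. The *deadline* is

$$t_\star=\frac{\|u_0\|^2}{2Ln}.$$

We write $\mathbf y=\kappa\mathbf y^\circ$ and take $\varepsilon\to0$, then $\kappa\to0$, with $n$ and $d$ fixed. When $\theta=u$, small $\kappa$ is equivalent by rescaling to large initialization.

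### 2.2 Epistemic Uncertainty

The mutual information between the output and the weights is

$$\mathrm{EU}(c,t)=\tfrac12\log\bigl(1+V(c,t)/\varepsilon\bigr),\qquad V(c,t)=\phi_\theta(c)^\top\Sigma\,\phi_\theta(c).$$

It needs no label for $c$. Since EU increases with $V$, we state results for $V$.

## 3 From Posterior Variance to a Training Clock

### 3.1 The Low-Noise Trajectory

Let $\Pi=\Phi^\top K^{-1}\Phi$ and $P=I-\Pi$. On parameter directions, define the inner product

$$B(\xi,\xi')=\xi\cdot\xi'+\operatorname{tr}\bigl(K^{-1}D\Phi[\xi]\,(2tP+\mu\mu^\top)\,D\Phi[\xi']^\top\bigr).$$

The *limit trajectory* solves

$$B(\dot\theta,\cdot)=-\tfrac12D\log\det K,\qquad \dot\mu=-\Phi^\top K^{-1}\dot\Phi\mu,\qquad \Sigma=2tP. \tag{2}$$

**Lemma 3.1 (Low-noise limit).** *For small $\kappa$, gradient flow on $\frac12\|\Phi\mu-\mathbf y\|^2$ from $(\theta_0,0)$ converges to an interpolator $(\theta_+,\mu_+)$, with $\theta_+=\theta_0+O(\kappa)$ and $\mu_+=\Phi(\theta_0)^+\mathbf y+O(\kappa^2)$. Start (2) there, and let $[0,T)$ be its maximal interval with $K$ invertible.*

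*As $\varepsilon\to0$, uniformly on compact subsets of $(0,T)$, the flow (1) converges to (2), the quantities $\Phi\mu-\mathbf y$ and $\Phi\Sigma$ are $O(\varepsilon)$, and $\Phi\Sigma\Phi^\top/\varepsilon\to I$. Along (2), $\det K$ decreases. If $T<\infty$, it tends to zero as $t\uparrow T$.*

Thus the data are memorized at once, and afterwards

$$V(c,t)=2t\operatorname{dist}^2\bigl(\phi_\theta(c),\ \operatorname{span}_{i\le n}\phi_\theta(c_i)\bigr). \tag{3}$$

This is the noiseless last-layer Laplace variance with prior variance $2t$.

### 3.2 Where the Peak Occurs

Apply (3) to each $c_i$, keeping only the earlier examples in the span. The geometric mean of these variances does not depend on the ordering. We call it the *sequential variance*:

$$\bar V(t)=2t\,(\det K)^{1/n}.$$

The *label-free trajectory* is (2) with $\kappa=0$, and $T_0$ is its terminal time.

**Theorem 3.1 (The uncertainty clock).** *For every architecture and training set of Section 2.1:*

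*(a) Along (1), $\frac{d}{dt}(\|u\|^2-L\|\mu\|^2)=-2L\sum_iV(c_i,t)/\varepsilon$. Along (2) this rate is exactly $-2Ln$. In particular, $T_0\le t_\star$.*

*(b) On the label-free trajectory, $\bar V$ is positive on $(0,T_0)$ and tends to zero at both ends. The ratio $\bar V(t)/[t(t_\star-t)^L]$ is nonincreasing. Hence every peak of $\bar V$ satisfies*

$$t_{\rm peak}<T_0\qquad\text{and}\qquad t_{\rm peak}\le\frac{t_\star}{L+1}.$$

*(c) If $\nabla_\theta\log\det K(\theta_0)$ is parallel to $(u_0,0)$, then $T_0=t_\star$. In that case $\bar V$ and every $V(c,\cdot)$ are multiples of $t(t_\star-t)^L$ on the label-free trajectory.*

*(d) For $t<T_0$, the features converge to the label-free ones as $\kappa\to0$. The predictor divided by $\kappa$ converges to a linear function of $\mathbf y^\circ$. Its squared test error, averaged over any $m$ orthonormal targets, is at least $1-n/m$.*

The peak therefore precedes any learning beyond that of a linear estimator.

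## 4 A Tractable Network in Which Uncertainty Drives Grokking

We now follow a network through the moment at which its features degenerate.

**Problem setup.** Let $x(c)\in\mathbb R^d$ be a dictionary of possibly nonlinear functions of the prompt, with training matrix $X$ of rank $n$. The network learns a gate for each entry:

$$\phi_u(c)_j=u_j^Lx_j(c),\qquad u_j(0)=\sqrt L .$$

Its mean predictor has weights $w_j=u_j^L\mu_j$. The labels are $\mathbf y=Xw^\star$, where $w^\star=\kappa w^\circ$ has support $S$ of size $k\ge1$. Put $N=d/n$, so that $t_\star=N/2$, and let $\tau=t/t_\star$.

Let $g_1,\dots,g_d$ be the columns of the whitened design $G=\sqrt N(XX^\top)^{-1/2}X$. Define

$$\eta=\max_j\bigl|\|g_j\|^2-1\bigr|,\quad \Lambda=\log\frac{d\,\|w^\circ\|}{\min_{j\in S}|w_j^\circ|},\quad \delta=\eta+\frac{k\Lambda^6}{n},\quad s=\lceil\Lambda^4\delta n\rceil .$$

The design is *admissible* if:

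- **(A1)** $2s\le n$, and the Gram matrix of any $2s$ columns of $G$ is within $\Lambda^{-2}$ of the identity in operator norm.
- **(A2)** For each $j$, at least $3d/4$ indices $l$ satisfy $|g_j\cdot g_l|\ge1/(5\sqrt n)$.
- **(A3)** $N\ge\Lambda^2$, and $d$ exceeds a sufficiently large absolute constant.

A standard Gaussian design with $n\ge k\Lambda^{20}$ and $d\ge n\Lambda^{20}$ is admissible with probability tending to one as $d\to\infty$ (Appendix C).

**Theorem 4.1 (Grokking at $L+1$ times the peak time).** *Consider the limit trajectory for an admissible design. Let $D(c)$ be the distance from $x(c)$ to the row space of $X$. Constants below are absolute, and $o(1)$ refers to $\kappa\to0$.*

*(a) **Plateau.** For fixed $t<t_\star$, the network interpolates, but $\|w_t\|\le(CN^{-1/2}+o(1))\|w^\star\|$.*

*(b) **Rise, peak and collapse.** For fixed $t<t_\star$ and every prompt,*

$$V(c,t)=(1+O(\eta))\,NL^L\,\tau(1-\tau)^L\,D(c)^2+o(1).$$

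*(c) **Exact generalization.** For all small $\kappa>0$, the time $T$ is finite and*

$$t_\star-o(1)\le T\le(1+Ck\Lambda^2/n)\,t_\star .$$

*As $t\uparrow T$, we have $w_t\to w^\star$ and $V(c,t)\to0$ for every $c$.*

*(d) **Forecast.** If $D(c)>0$ and $t_{\rm peak}$ maximizes $V(c,\cdot)$ on $(0,T)$, then*

$$T=(L+1)\,t_{\rm peak}\bigl(1+O(\sqrt\eta+k\Lambda^2/n)+o(1)\bigr).$$

Admissibility makes the $O(\cdot)$ term in (d) at most $C/\log^2d$. One unlabeled prompt thus suffices to forecast the transition.

*Remark 4.1 (Interventions).* Drop $\Sigma$ from the feature update, as a post-hoc approximation does. By Lemma 3.1, the network stops at $(\theta_+,\mu_+)$ and obeys (a) forever. Alternatively, multiply the entropy in $F$ by $\lambda>0$. This is (1) with noise $\lambda\varepsilon$, run at speed $\lambda$, so $T$ is divided by $\lambda$. Uncertainty is necessary for the transition and sets its pace.

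**A label-free stopping rule.** The curve in (b) does not depend on the labels. It says when a learnable rule will be learned, but it cannot say whether the rule is learnable. Exact vanishing does carry that information.

**Theorem 4.2 (No false alarm, and persistence).** *Let $w^\circ$ be arbitrary, sparse or not, and let $X$ have a density. Almost surely, the following holds for small $\kappa>0$. On the limit trajectory, $V(c,t)>0$ whenever $D(c)>0$ and $0<t<T$. If $T<\infty$, then $w_t\to w^\star$ and $V(c,t)\to0$ as $t\uparrow T$. In that case the same limits hold for the flow (1) as $\varepsilon\to0$, uniformly on every bounded interval $[T,T']$.*

**In-context modular arithmetic.** Let $p$ be prime. A hidden task $(a,b)$ sends $(x,y)$ to $z=ax+by \bmod p$. A prompt holds two examples $(x_i,y_i,z_i)$ with $\Delta=x_1y_2-x_2y_1\ne0$, followed by a query $(x,y)$. Put

$$\psi(c)=\Delta^{-1}(z_1,z_2)\otimes(x_1,y_1,x_2,y_2)\otimes(x,y)\in\mathbb F_p^{16}.$$

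The dictionary consists of the $d=p^{16}$ circuits $e^{2\pi i\nu\cdot\psi(c)/p}$, and the target is $e^{2\pi iz/p}$. Real and imaginary parts count as two outputs. By Cramer's rule, one of the circuits is correct.

**Corollary 4.1.** *Train on $\lceil(16\log p)^{26}\rceil$ independent uniform prompts. With probability tending to one as $p\to\infty$, Theorem 4.1 holds with $k=1$ and $\eta=0$. Before $t_\star$, the limiting rescaled output is zero on all but a vanishing fraction of prompts. As $t\uparrow T$, it becomes correct on every prompt, including those whose task and inputs were all held out.*

## 5 Conclusion and Limitations

With trainable features, posterior variance runs down the norm of a network at a known rate. This forces an early uncertainty peak in any architecture with a homogeneous block. In gated networks it also causes exact generalization, at a time that can be read off the peak.

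**Limitations.** We treat a Gaussian likelihood, a last-layer posterior with $d>n$, and an iterated limit without rates in $\varepsilon$ or $\kappa$. Categorical likelihoods and diagonal posteriors over all weights are not covered. For general architectures, Theorem 3.1(b) concerns the sequential variance and does not assert that generalization follows. The modular dictionary contains the correct circuit, which the network has to find. Powers of logarithms are not optimized.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendices A–C contain the proofs.

## A General Architectures

### A.1 Elementary properties

Both $\Sigma$ and $2tI-\Sigma$ solve $\dot Z=E-AZ-ZA$ from zero, with $E=2I$ and $E=4tA$ respectively. Variation of constants gives $0\prec\Sigma\preceq2tI$ for $t>0$. Also,

$$\dot F=-\|\dot\theta\|^2-\|\dot\mu\|^2-\operatorname{tr}\bigl[(A-\Sigma^{-1})\Sigma(A-\Sigma^{-1})\bigr].$$

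Since $F\ge-\frac d2\log2t$, the flow (1) exists for all time.

### A.2 Proof of Lemma 3.1

We use the following case of Tikhonov's theorem (Khalil, 2002, Chapter 11). Consider $\dot z=f(z,\omega)$ and $\varepsilon\dot\omega=b(z)-\mathcal A(z)\omega$, with smooth coefficients. Suppose that the reduced system, in which $\omega=\mathcal A^{-1}b$, has a solution on $[0,t_1]$ along which all eigenvalues of $\mathcal A$ have positive real part. If the initial $z$ converges to that of this solution and the initial $\omega$ stays bounded, then both variables converge uniformly on compact subsets of $(0,t_1]$.

**Fast variables.** Put $r=(\Phi\mu-\mathbf y)/\varepsilon$, $Y=\Phi\Sigma/\varepsilon$ and $W=r\mu^\top+Y$. Then (1) reads

$$\dot\theta=-D\Phi^*W,\qquad\dot\mu=-\Phi^\top r,\qquad\dot\Sigma=2I-\Phi^\top Y-Y^\top\Phi. \tag{4}$$

Let $\mathcal D=D\Phi\,D\Phi^*\succeq0$. Since $\Phi Y^\top$ is symmetric, differentiation gives

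$$\varepsilon\tfrac{d}{dt}(r,Y)=(0,2\Phi)-\mathcal A(r,Y),$$

$$\mathcal A(r,Y)=\bigl(Kr+(\mathcal DW)\mu,\ \ KY+Y\Phi^\top\Phi+(\mathcal DW)\Sigma\bigr).$$

**Initial fit.** Near $(\theta_0,0,0)$, the symmetric part of $\mathcal A$ is at least some $c>0$. There $\|(r,Y)\|\le\|\mathbf y\|e^{-ct/\varepsilon}/\varepsilon+C$, so the state moves by at most $C(\|\mathbf y\|+t)$. For small $\kappa$, it stays in this neighborhood until $t_\varepsilon=c^{-1}\varepsilon\log(1/\varepsilon)$, when $(r,Y)$ is bounded.

On bounded intervals of the fast time $t/\varepsilon$, the dynamics converge to ordinary gradient flow, because $\Sigma\preceq2tI\to0$. The exponential bound controls the remaining displacement. Hence the state at $t_\varepsilon$ tends to $(\theta_+,\mu_+,0)$. Along that gradient flow $\Phi=\Phi(\theta_0)+O(\kappa)$, so $\mu_+$ is within $O(\kappa^2)$ of the row space of $\Phi(\theta_0)$. Interpolation then gives its stated form.

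**Reduced solution.** Along (2), take

$$r=K^{-1}\dot\Phi\mu,\qquad Y=K^{-1}\Phi+2tK^{-1}\dot\Phi P.$$

Using $\dot\Pi=\Phi^\top K^{-1}\dot\Phi P+P\dot\Phi^\top K^{-1}\Phi$, substitution verifies (4). Since $\dot\Phi=-\mathcal DW$ and $Y\Phi^\top=I$, it also verifies $\mathcal A(r,Y)=(0,2\Phi)$.

**Stability.** At $\Sigma=2tP$, the operator $\mathcal A$ is block triangular. On the component $Y\Pi$ it acts by the positive definite map $Y\mapsto KY+Y\Phi^\top\Phi$. On the invariant subspace $Y\Pi=0$ it equals

$$K+\operatorname{diag}(1,2t)J^*\mathcal DJ,\qquad J(r,Y)=r\mu^\top+Y.$$

For $t>0$, conjugation by $\operatorname{diag}(1,\sqrt{2t})$ turns this into $K$ plus a positive semidefinite operator. Its eigenvalues are therefore at least $\lambda_{\min}(K)$, and by continuity the same holds at $t=0$. Tikhonov's theorem gives the convergence claims.

Finally, (2) implies

$$-\tfrac12\tfrac d{dt}\log\det K=B(\dot\theta,\dot\theta)\ge\|\dot\theta\|^2+\|\dot\mu\|^2. \tag{5}$$

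If $T<\infty$ and $\det K$ stayed away from zero, the state would converge and the solution would extend. ∎

### A.3 Proof of Theorem 3.1

(a) Let $e=(u,0)$, so that $D\Phi[e]=L\Phi$. By (4),

$$\tfrac d{dt}\|u\|^2=-2L\bigl(r\cdot\Phi\mu+\operatorname{tr}Y\Phi^\top\bigr),\qquad\tfrac d{dt}\|\mu\|^2=-2r\cdot\Phi\mu .$$

This proves the identity, and $Y\Phi^\top=I$ along (2). For $\kappa=0$ we have $\mu\equiv0$, so $\|u\|^2=2Ln(t_\star-t)$.

(b) The limits at the two ends follow from Lemma 3.1. Since $\Phi P=0$ and $\mu=0$, we have $B(e,e)=\|u\|^2$, while $B(\dot\theta,e)=-Ln$. Cauchy–Schwarz and (5) give

$$\frac d{dt}\log\bar V\le\frac1t-\frac{2L^2n}{\|u\|^2}=\frac1t-\frac L{t_\star-t}.$$

The right side is negative for $t>t_\star/(L+1)$.

(c) Scaling $u$ adds a constant to $\log\det K$, so its gradient stays parallel to $e$. Since $B(e,\xi)=e\cdot\xi$, the path $\theta_t=(\sqrt{1-t/t_\star}\,u_0,\vartheta_0)$ solves (2). Now use (3).

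(d) Solutions of (2) depend continuously on their initial data. Thus $\theta$ converges to the label-free path, and $\mu/\kappa$ converges to the solution of a label-independent linear equation started at $\Phi(\theta_0)^+\mathbf y^\circ$. At time $t$, the limiting predictor lies in a fixed function space of dimension at most $n$. By Bessel's inequality, as in Hsu (2021), the squared projections of orthonormal targets onto that space sum to at most $n$. ∎

## B The Gated Network

### B.1 Identities

Applying the calculation of A.3(a) to one coordinate gives, along (1),

$$u_j^2/L+2t-\Sigma_{jj}=1+\mu_j^2. \tag{6}$$

Let $\ell_j=\Pi_{jj}$ be the leverage scores, which sum to $n$. Along (2), equation (6) and its sum over $j$ become

$$u_j^2/L+\tau N\ell_j=1+\mu_j^2,\qquad \tau=1+\frac{\|\mu\|^2-\|u\|^2/L}{d}. \tag{7}$$

A zero gate has zero leverage, so (7) keeps every $u_j$ positive.

The equations (2) depend on $X$ only through its row space. In B.1–B.4 we therefore replace $X$ by $G$, for which $GG^\top=NI$. Write

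$$\gamma_j=u_j^L,\qquad\underline\gamma=\min_j\gamma_j,\qquad K=\sum_j\gamma_j^2g_jg_j^\top,\qquad\rho=\det(K/N)^{1/(2n)}.$$

Then $\rho$ decreases, and $\underline\gamma\le\rho\le\max_j\gamma_j$. Condition (A1) implies $\delta\le\Lambda^{-4}$ and $s\ge k\Lambda^{10}$. It also gives

$$\|\Pi\mu\|=\|K^{-1/2}Gw^\star\|\le\frac{2\|w^\star\|}{\sqrt N\,\underline\gamma}. \tag{8}$$

Describe parameter directions by relative changes $\xi_j$ of the gates $\gamma_j$. Then $\frac12D\log\det K[\xi]=\ell\cdot\xi$ and

$$B(\xi,\xi)=L^{-2}\sum_ju_j^2\xi_j^2+2t\,\|\Pi\operatorname{diag}(\xi)P\|_F^2+\|\Pi(\xi\odot\mu)\|^2. \tag{9}$$

The velocity $\beta_j=\dot\gamma_j/\gamma_j$ satisfies $B(\beta,\xi)=-\ell\cdot\xi$, and $\dot\mu=-\Pi(\beta\odot\mu)$. By (5), $\|\dot\mu\|^2\le B(\beta,\beta)=n|\dot\rho/\rho|$. Cauchy–Schwarz gives $B(\beta,\beta)\ge(\ell\cdot\xi)^2/B(\xi,\xi)$. Hence, for any $\xi$ with $\ell\cdot\xi\neq0$,

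$$\|\dot\mu\|\le\Bigl|\frac{\dot\rho}\rho\Bigr|\,\frac{n\sqrt{B(\xi,\xi)}}{|\ell\cdot\xi|}. \tag{10}$$

Let $Q_{lj}=(g_l\cdot g_j)^2/N$. Row $l$ sums to $\|g_l\|^2$. By (A2), any two rows are both at least $1/(25d)$ on at least $d/2$ indices. We have

$$\frac{\gamma_l^2\|g_l\|^4}{\sum_jQ_{lj}\gamma_j^2}\le N\ell_l\le\gamma_l^2\sum_jQ_{lj}\gamma_j^{-2}. \tag{11}$$

The left inequality is Cauchy–Schwarz. For the right one, $g_l^\top K^{-1}g_l$ is the minimum of $\sum_jc_j^2/\gamma_j^2$ over representations $g_l=\sum_jc_jg_j$, and we may take $c_j=g_l\cdot g_j/N$.

### B.2 Proof of Theorem 4.1(a) and (b)

Consider the label-free trajectory at $t>0$. By (7), larger gates have smaller leverage. So $N\ell_l\le1$ at a largest gate $\gamma_l=\bar\gamma$, and $N\ell_{l'}\ge1$ at a smallest one. By (11),

$$\sum_jQ_{lj}\bigl(1-\gamma_j^2/\bar\gamma^2\bigr)\le\eta,\qquad\sum_jQ_{l'j}\bigl(1-\underline\gamma^2/\gamma_j^2\bigr)\le\eta .$$

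For each $j$, the two parentheses are nonnegative and sum to at least $1-\underline\gamma^2/\bar\gamma^2$. Summing over the common indices gives $1-\underline\gamma^2/\bar\gamma^2\le100\eta$.

The mean of $u_j^2$ is $L(1-\tau)$, so

$$\gamma_j^2=(1+O(\eta))\,\gamma_{\rm ref}^2,\qquad\gamma_{\rm ref}=(L(1-\tau))^{L/2}.$$

Thus $T_0=t_\star$. By (3), $V=2t\min_\lambda\|\gamma\odot(x(c)-G^\top\lambda)\|^2$, which is monotone in each gate. Together with Theorem 3.1(d), this proves (b), uniformly on compact subsets of $[0,t_\star)$.

At $\mu=0$, the equation for $\beta$ reads

$$u_j^2\beta_j/L^2+2t\sum_l\Pi_{jl}^2(\beta_j-\beta_l)=-\ell_j .$$

Evaluate it at the largest and smallest $\beta_j$, and use $\ell_j\le2/N$ and $u_j^2\ge L(1-\tau)/2$. This gives $\|\beta\|_\infty\le4|\dot\gamma_{\rm ref}/\gamma_{\rm ref}|$.

The limit $\mu^\circ$ of $\mu/\kappa$ starts in the range of $\Pi$ and satisfies $\frac d{dt}\|\mu^\circ\|\le\|\beta\|_\infty\|\Pi\mu^\circ\|$. Integrating with (8) yields $\|\mu^\circ\|\le C\|w^\circ\|/(\sqrt N\gamma_{\rm ref})$, which proves (a). ∎

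### B.3 Leverage determines the gates

During the transition some gates become much larger than the rest. The next lemma allows this.

**Lemma B.1.** *For an admissible design and any positive gates with $N\ell_j\ge1-2\delta$ for all $j$,*

$$\frac{\ell_j}{1-\ell_j}=\bigl(1+O(\Lambda^{-2})\bigr)\frac{\gamma_j^2}{N\underline\gamma^2}\qquad\text{for all }j.$$

*Proof.* Scale so that $\underline\gamma=1$, and put $a_j=1-\gamma_j^{-2}\in[0,1)$. By (11), $Qa\le a+3\delta$ entrywise, so $Q^2a\le a+7\delta$. All entries of $Q^2$ are at least $1/(1250d)$. Evaluating at an index where $a$ vanishes gives $\sum_ja_j\le C\delta d$. The nonnegative excesses $\ell_j-(1-2\delta)/N$ sum to $2\delta n$, so $\sum_j\ell_ja_j\le C\delta n$.

Write $K=N(I+RR^\top)$, where $R$ has columns $\sqrt{(\gamma_l^2-1)/N}\,g_l$. Then

$$\operatorname{tr}RR^\top(I+RR^\top)^{-1}=\sum_l\ell_la_l\le C\delta n.$$

Now delete column $j$ from $R$, which can only decrease this trace. Draw a subset $J$ of the remaining columns with probability proportional to $\det R_J^\top R_J$. Then

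$$\mathbb E|J|=\operatorname{tr}RR^\top(I+RR^\top)^{-1},\qquad g_j^\top(I+RR^\top)^{-1}g_j=\mathbb E\operatorname{dist}^2(g_j,\operatorname{span}R_J).$$

These are standard determinantal identities (see Dereziński et al., 2020). They follow by expanding $\det(I+zRR^\top)$ and $\det(I+RR^\top+g_jg_j^\top)$ with Cauchy–Binet.

Markov's inequality gives $\Pr(|J|>s)\le C\Lambda^{-4}$. By (A1), the squared distance is always at most $1+\Lambda^{-2}$, and it is at least $1-\Lambda^{-2}$ when $|J|\le s$. Its mean is therefore $1+O(\Lambda^{-2})$.

Finally, let $K_{-j}=K-\gamma_j^2g_jg_j^\top=N(I+RR^\top)-g_jg_j^\top$. Sherman–Morrison and (A3) give $g_j^\top K_{-j}^{-1}g_j=(1+O(\Lambda^{-2}))/N$. A second application gives $\ell_j/(1-\ell_j)=\gamma_j^2g_j^\top K_{-j}^{-1}g_j$. ∎

### B.4 Proof of Theorem 4.1(c) and (d)

Fix a small $\omega>0$. Constants $C'$ may depend on $X$, $w^\circ$ and $L$, but not on $\omega$ or $\kappa$. Choose $t_0<t_\star$ at which the label-free trajectory has $\|u\|=\omega/2$. For small $\kappa$, we have $T>t_0$ and $\|u(t_0)\|,\|\mu(t_0)\|\le\omega$. Hence $\rho\le C'\omega^L$ from then on.

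Put $b=\sqrt k\,\Lambda$ and $\mathcal L(t)=\|\mu(t_0)\|+\int_{t_0}^t\|\dot\mu\|$. We work on the maximal interval starting at $t_0$ on which

$$\|u\|^2\le\delta,\qquad\mathcal L\le\sqrt N\,b\,\Lambda^2, \tag{12}$$

and we improve both bounds.

**Step 1: an approximate dual certificate.** By (7) and (12), $|\tau-1|\le\delta$ and

$$N\ell_j\ge1-2\delta,\qquad N\ell_j=(1+O(\delta))(1+\mu_j^2).$$

In particular $\mu_j^2\le2N$. Lemma B.1 gives

$$\underline\gamma/\gamma_j=\bigl(1+O(\Lambda^{-2})\bigr)\sqrt{1/(N\ell_j)-1/N}. \tag{13}$$

Consequently $\gamma_j\le2\underline\gamma$ whenever $|\mu_j|\le1$, and $\gamma_j\ge|\mu_j|\underline\gamma/2$ always.

Define the odd function $Z$ and the vector $\zeta$ by

$$Z(m)=\int_0^m\sqrt{\Bigl(\frac1{1+z^2}-\frac1N\Bigr)_+}\,dz,\qquad\zeta_j(t)=\int_{t_0}^t\frac{\underline\gamma}{\gamma_j}\,\dot\mu_j .$$

Then $\frac12\min(|m|,1)\le|Z(m)|\le\Lambda$. From (13), $\sqrt\delta\le\Lambda^{-2}$ and $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$, we get

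$$\bigl|\underline\gamma/\gamma_j-Z'(\mu_j)\bigr|\le C\Lambda^{-2}\bigl(\underline\gamma/\gamma_j+N^{-1/2}\bigr). \tag{14}$$

Since $\dot\mu$ lies in the row space of $G\operatorname{diag}(\gamma)$, the vector $\dot\zeta$ lies in that of $G$. Also $\|\dot\zeta\|\le\|\dot\mu\|$. For $|J|\le2s$, (A1) and $GG^\top=NI$ then give $\|\dot\zeta_J\|\le2\|\dot\mu\|/\sqrt N$.

Let $e=\zeta-Z(\mu)$, so $\|e(t_0)\|\le\omega$. Integrating (14) and using (12),

$$\|e\|\le C\sqrt N\,b,\qquad\|e_J\|\le Cb\quad\text{for }|J|\le2s. \tag{15}$$

**Step 2: the readout stays small.** Let $h=(w-w^\star)/\underline\gamma\in\ker G$. Split the complement of $S$ into $I=\{j:|\mu_j|\le1\}$ and $H=\{j:|\mu_j|>1\}$, and put

$$M=\|h_I\|^2+\|h_H\|_1.$$

Off $S$ we have $h_j=\mu_j\gamma_j/\underline\gamma$. The bounds on $Z$ and the gates therefore give

$$\sum_{j\notin S}Z(\mu_j)h_j\ge M/4,\qquad\sum_{j\notin S}\mu_j^2\le2M.$$

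Following Candès et al. (2006), sort $H$ by decreasing $|h_j|$ into blocks $H_0,H_1,\dots$ of size $s$, the last possibly smaller. Then $\sum_{i\ge1}\|h_{H_i}\|\le M/\sqrt s$. From $Gh=0$, (A1) and $\|G\|=\sqrt N$,

$$\|h_{S\cup H_0}\|\le C\bigl(M/\sqrt s+\sqrt{NM}\bigr).$$

Now $\zeta\cdot h=0$ and $\|Z(\mu)_S\|\le b$. Apply the second bound of (15) on $S\cup H_0$ and on each later block, and the first bound on $I$:

$$M/4\le-Z(\mu)_S\cdot h_S-e\cdot h\le Cb\bigl(M/\sqrt s+\sqrt{NM}\bigr).$$

Since $b/\sqrt s\le\Lambda^{-4}$, we obtain $M\le CNb^2$ and $\|h\|\le CNb\le d$. Using $\mu_j^2\le2N$ on $S$, we conclude that

$$\|\mu\|\le C\sqrt N\,b,\qquad\|w-w^\star\|\le d\rho. \tag{16}$$

If $|\mu_j|\le1$ then $\gamma_j\le2\rho$. Otherwise $\gamma_j\le|w_j|\le|w_j^\star|+d\rho$. Thus

$$u_j\le C'(\rho+|w_j^\star|)^{1/L}, \tag{17}$$

and $\|u\|^2\le\delta/2$ for small $\omega$ and $\kappa$.

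**Step 3: the path is short.** Let $w_{\min}=\min_{j\in S}|w_j^\star|$. Taking $\xi=\mathbf 1$ in (10) gives

$$\|\dot\mu\|\le|\dot\rho/\rho|\,(\|u\|+\|\Pi\mu\|).$$

We bound the length over three ranges of $\rho$.

*Range $\rho\ge\|w^\star\|$.* While $\|\mu\|\le1$, all gates are at most $2\underline\gamma$, so $\underline\gamma\ge\rho/2$. By (8) and (17), the length accumulated is at most $C'\omega+4/\sqrt N$. Hence $\|\mu\|$ stays below $1$ throughout this range, and $\mathcal L\le1$ at its end.

*Range $\|w^\star\|\ge\rho\ge w_{\min}/(2d)$.* Here $\log\rho$ changes by at most $2\Lambda$. By (16), the length is at most $C\sqrt N\,b\Lambda$.

*Range $\rho\le w_{\min}/(2d)$.* By (16), $|w_j|\ge w_{\min}/2$ on $S$. Take $\xi_j=1$ off $S$ and $\xi_j=(w_j-w_j^\star)/w_j$ on $S$. Then

$$\|\xi_S\|\le2d\rho/w_{\min}\le1,\qquad\ell\cdot\xi\ge n-2k\ge n/2.$$

The last term of (9) vanishes, because $\gamma\odot\xi\odot\mu=w-w^\star\in\ker G$. The middle term is unchanged when $\mathbf 1$ is subtracted from $\xi$, so it is at most $8t\sum_{j\in S}(1-\ell_j)$. On $S$ we have $\gamma_j^2=w_j^2/\mu_j^2\ge w_{\min}^2/(8N)$, so Lemma B.1 gives $1-\ell_j\le16N^2\rho^2/w_{\min}^2$. Using (17) off $S$ for the first term,

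$$\sqrt{B(\xi,\xi)}\le C'\rho^{1/L}+C\sqrt{Nk}\,\frac{d\,\rho}{w_{\min}}.$$

By (10), the length in this range is at most $C'\omega+C\sqrt{Nk}$.

Altogether $\mathcal L\le C\sqrt N\,b\Lambda$, which improves (12) because $\Lambda\ge\log d$ is large. So (12) and (16) hold on all of $[t_0,T)$.

**Step 4: conclusion.** By (7) and (16), $\tau\le1+Ck\Lambda^2/n$. Thus $T$ is finite and obeys the upper bound. The lower bound holds because $t_0\to t_\star$ as $\omega\to0$.

Lemma 3.1 now gives $\rho\to0$, and (16) gives $w\to w^\star$. By Lemma B.1,

$$V(c,t)\le2t\|x(c)\|^2\sum_j\gamma_j^2(1-\ell_j)\le4td\rho^2\|x(c)\|^2\longrightarrow0.$$

This proves (c). It also shows that $V(c,t)\le C'\omega^{2L}\|x(c)\|^2$ on $[t_0,T)$. For small $\omega$ and $\kappa$, every maximizer therefore lies in $[0,t_0]$, where (b) holds uniformly.

The function $\log[\tau(1-\tau)^L]$ is maximal at $1/(L+1)$, and its second derivative is at most $-\tau^{-2}$. A perturbation of uniform size $O(\eta)$ moves its maximizer by a factor $1+O(\sqrt\eta)$. This proves (d). ∎

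### B.5 Proof of Theorem 4.2

Positivity follows from (3), since no gate vanishes before $T$.

Almost surely, any $n$ columns of $X$ are independent. Also, $\mathbf y$ lies in the span of $n-1$ columns $X_I$ only if $S\subseteq I$, since otherwise $\det[X_I,Xw^\circ]$ is a nonzero polynomial in $X$.

Take any sequence of states at bounded times, satisfying (6) and $0\preceq\Sigma\preceq2tI$, along which

$$\det K\to0,\qquad\Phi\mu\to\mathbf y,\qquad\Phi\Sigma\Phi^\top\to0. \tag{18}$$

By Cauchy–Binet, the $n$-th largest $|\gamma_j|$ tends to zero. Along a subsequence, $\gamma_j\to0$ outside a fixed set $I$ of size $n-1$. By (6), those $\mu_j$ are bounded, so $w_j\to0$ outside $I$. Then $X_Iw_I\to\mathbf y$, which forces $S\subseteq I$ and $w\to w^\star$.

Let $E=\operatorname{diag}(\gamma)\Sigma\operatorname{diag}(\gamma)$. Its diagonal tends to zero outside $I$, and $XEX^\top\to0$. Since $X_I$ is injective, $E\to0$, and so $V\to0$. Every subsequence has such a further subsequence, so these limits hold along the whole sequence.

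If $T<\infty$, then (18) holds as $t\uparrow T$ by Lemma 3.1. It remains to verify (18) for the flow (1) on $[T,T']$. Fix $0<t_1<T$. Write $\Sigma$ in blocks along the row space and kernel of $\Phi$ and take a Schur complement. By Lemma 3.1, as $\varepsilon\to0$,

$$2F(t_1)=n+\log\det(K(t_1)/\varepsilon)-(d-n)\log2t_1+o(1).$$

At any time, $\Sigma\preceq2tI$ and the inequality $\operatorname{tr}Z-d\ge\log\det Z$ for $Z\succ0$ give

$$2F(t)\ge\log\det\bigl(A+I/(2t)\bigr)\ge\log\det(K(t)/\varepsilon)-(d-n)\log2t .$$

Since $F$ decreases,

$$\limsup_{\varepsilon\to0}\ \sup_{[T,T']}\det K\le e^n(T'/t_1)^{d-n}\det K(t_1),$$

where the right side is evaluated on the limit trajectory. It tends to zero as $t_1\uparrow T$. Finally, $F=O(\log(1/\varepsilon))$ and $\Sigma\preceq2tI$ give

$$\|\Phi\mu-\mathbf y\|^2+\operatorname{tr}\Phi\Sigma\Phi^\top=O(\varepsilon\log(1/\varepsilon)).$$

Thus (18) holds uniformly on $[T,T']$. ∎

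## C Admissible Designs

### C.1 Gaussian designs

We use two standard facts (Vershynin, 2018).

- The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $C(\sqrt b+z)$ of $\sqrt a$, with probability at least $1-2e^{-z^2}$.
- For $d$ independent points in $\mathbb R^n$, the largest deviation of an empirical slab frequency from its probability has expectation $O(\sqrt{n/d})$.

The following statements hold with probability tending to one. By the first fact, $G=WX/\sqrt n$ with $W$ symmetric and $\|W-I\|=O(\Lambda^{-10})$. A union bound over columns gives $\eta=O(\Lambda^{-9.5})$, so $s=O(n\Lambda^{-5.5})$. A union bound over sets of $2s$ columns bounds the deviation in (A1) by

$$C\sqrt{s\log d/n}+O(\Lambda^{-10})=O(\Lambda^{-2.25}).$$

For the columns $X_j$ of $X$, we have $g_j\cdot g_l=(W^2X_j)\cdot X_l/n$ and $\|W^2X_j\|\ge0.9\sqrt n$. A standard normal variable has absolute value below $1/4$ with probability less than $0.2$. The second fact therefore gives (A2). Condition (A3) is immediate. ∎

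### C.2 Proof of Corollary 4.1

Here $\Lambda=\log d=16\log p$. There are $m=\lceil\Lambda^{26}\rceil$ prompts, so $n=2m$. Given $\Delta\ne0$, the pair $(z_1,z_2)$ is uniform and independent of the inputs.

Fix $\nu\ne0$. The expression $\nu\cdot\psi(c)$ is linear in the query. At least one of its two coefficients is $\Delta^{-1}$ times a nonzero bilinear form in the context, which vanishes with probability $O(1/p)$. Hence $\nu\cdot\psi(c)$ is within $O(1/p)$ of uniform in total variation. In particular, every atom of $\psi(c)$ has mass $O(1/p)$.

For each fixed $q$, a union bound now shows that, with probability tending to one, the training values $\psi_i$ satisfy no nontrivial integer relation $\sum_in_i\psi_i=0$ with $\sum_i|n_i|\le q$. Taking $q=2$, the rows of $X$ are orthogonal with squared norm $d/2$. So $G=X/\sqrt m$, $\eta=0$, $s=\lceil\Lambda^{10}\rceil$, and

$$g_\nu\cdot g_{\nu'}=\frac1m\sum_i\cos\bigl(2\pi(\nu-\nu')\cdot\psi_i/p\bigr).$$

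By Hoeffding's inequality and a union bound, all off-diagonal products are $O(1/p+\sqrt{\Lambda/m})=O(\Lambda^{-12.5})$. Gershgorin's theorem gives (A1).

In the absence of relations of length at most $q$, the first $q$ moments of $\sqrt n\,g_0\cdot g_\nu$ over uniform $\nu$ equal those obtained with independent uniform phases. By the method of moments, its distribution converges in probability to the standard normal. Translation invariance gives (A2), and (A3) is immediate.

Since $\eta=0$, the label-free gates are all equal, so the limit of $w/\kappa$ stays in the row space of $X$ before $t_\star$. That space is orthogonal to the features of every prompt with $\psi(c)\notin\{\pm\psi_i\}$. Such prompts make up a fraction $1-O(m/p)$ of all prompts. The final assertion is Theorem 4.1(c). ∎
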